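\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\usepackage[margin=1.25in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title{Unbounded Markov Dynamic Programming with Discrete Shocks: An Exact Spectral Condition for Well-Posedness}
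\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper characterizes the additive Markov dynamic programs with discrete shocks whose Bellman equation is well posed in a given weighted supremum norm: every reward of finite norm yields exactly one solution of finite norm, and the solution is continuous in the reward. The state and action spaces are arbitrary, and the only standing assumption is that the Bellman operator preserves the weighted space. Well-posedness holds if and only if $1$ lies outside the spectrum of every linear operator dominated by the zero-reward Bellman operator. This is strictly weaker than the known conditions that a spectral radius be less than one. In the additional cases the solution need not be a sum of discounted rewards. For optimal savings with a finite Markov chain of shocks, the criterion reduces to conditions on three explicit matrices.

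\medskip

\textbf{Keywords:} Bellman equation, method of continuity, optimal savings, spectrum, weighted supremum norm, well-posedness.
\end{abstract}

\section{Introduction}

The standard way to solve a Bellman equation is to verify that the Bellman operator is a contraction \cite{Blackwell,Denardo}. When rewards are unbounded, one measures functions relative to a positive weight $\kappa$, using the norm $\norm{v}_\kappa=\sup\abs{v}/\kappa$. The operator is then a contraction if the discounted expected weight falls by a uniform factor in every period \cite{Lippman,Wessels}.

Toda \cite[Theorem 3]{Toda} weakened this requirement. In his model the state is $(x,z)$, where $z$ follows a finite Markov chain with transition matrix $P$, the discount factor is $\beta(z,z')$, and the action $a$ moves $x$ to $g(x,z,z',a)$. He defines the matrix
\begin{equation}
B(z,z')=P(z,z')\beta(z,z')\sup_{x}\sup_{a\in\Gamma(x,z)}\frac{\kappa(g(x,z,z',a),z')}{\kappa(x,z)} \label{eq:B}
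\end{equation}
and shows, by Perov's contraction theorem, that if its spectral radius satisfies $\rho(B)<1$, then every reward of finite norm yields a unique solution of finite norm. Other extensions of the contraction argument include \cite{Bloise,Rincon,StachurskiZhang}. The weakest condition of this kind that we know for additive programs in a weighted space is due to Peng, Stachurski, and Yeh \cite[Theorem 4.1 and Proposition 5.8]{PSY}. If $D$ denotes the Bellman operator with zero reward, their long-run discount condition is
\begin{equation}
\rho(D):=\lim_{n\to\infty}\norm{D^n\kappa}_\kappa^{1/n}<1. \label{eq:longrun}
\end{equation}
It is implied by $\rho(B)<1$, and it allows action-dependent discounting and general shocks.

Neither condition is necessary for unique solvability, since the equation $v=r+\beta v$ has exactly one solution for every $\beta\ne1$. What remains of this observation once there is a choice is less clear. For instance, $v=1+\max\{0,2v\}$ has no solution, although each of its two policies has a unique fixed point.

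This paper gives the exact condition. We consider additive programs with arbitrary state and action spaces in which each state-action pair has at most countably many successors and $\norm{D\kappa}_\kappa<\infty$. This class contains all programs covered by Toda's theorem. We call the Bellman equation \emph{well posed} if every reward of finite norm yields a unique solution of finite norm that depends continuously on the reward. Theorem \ref{thm:main} shows that this is the case if and only if
\begin{equation}
I-K\text{ is invertible for every linear operator $K$ with $Kh\le Dh$ for all $h$.} \label{eq:exact}
\end{equation}
When each state has finitely many actions, these $K$ are the discounted transition operators of the randomized stationary policies. Condition \eqref{eq:longrun} puts all their spectra inside the unit disk, whereas \eqref{eq:exact} excludes the single point $1$. No compactness is assumed, and no bound on the inverses is imposed.

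With finitely many states and actions, the result is known in another language. The Bellman equation is then a vertical linear complementarity problem, and \eqref{eq:exact} is the row $\mathcal W$-property of Gowda and Sznajder \cite{GowdaSznajder,SznajderGowda}, in the form given by Zhang, Chen, and Xiu \cite{ZCX}. That theory relies on determinants, topological degree, and compactness of the set of policy matrices, which are not available in a weighted space over infinitely many states. Indeed, the inverses in \eqref{eq:exact} can have unbounded norms in a well posed program (Example \ref{ex:nonuniform}). Our main step is to show that the norms become bounded once the actions at finitely many states are frozen. This reduces the Bellman equation to a finite-dimensional one.

As an application, we determine exactly when the optimal savings problem of \cite{Toda} is well posed for the weights $1+w^\theta$, where $w$ is wealth and $0<\theta\le1$. In an example with a risk of losing all savings, Toda's condition requires $\beta<0.957$ and \eqref{eq:longrun} requires $\beta<1$, while the exact region is $\beta<1.058$ with $\beta\ne1$ (thresholds rounded).

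As in \cite{Toda}, the object of study is the fixed point of the Bellman operator. When \eqref{eq:longrun} fails, discounted sums of rewards may diverge, and we do not claim that the fixed point is their supremum or that value iteration converges to it. In the savings problem we show that it still gives the limiting comparison of actions as the horizon grows.

\section{Method of continuity}

This section presents the fixed point result that takes the place of the contraction theorem. For a set $\sS$, let $\ell^\infty(\sS)$ be the space of bounded real functions with the supremum norm $\norm{\cdot}$ and the pointwise order. It is the dual of $\ell^1(\sS)$, whose norm is written $\norm{\cdot}_1$. A bounded linear operator is \emph{invertible} if it is bijective, in which case its inverse is bounded. We use three standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:adjoint} A bounded linear operator on a Banach space is invertible if and only if its adjoint is, and the two inverses have the same norm.
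\item\label{F:Fredholm} An injective operator that differs from an invertible one by a bounded operator of finite rank is invertible (the Fredholm alternative).
\item\label{F:domain} A continuous injection from $\R^N$ to $\R^N$ has open image (invariance of domain).
\end{enumerate}

The next theorem is classical. See \cite[Theorem 5.2]{GT} for the linear case and \cite{Campanato} for nonlinear versions of the idea.

\begin{thm}[Method of continuity]\label{thm:continuity}
Let $\Phi_0,\Phi_1$ be Lipschitz self maps of a Banach space and let $\Phi_t=(1-t)\Phi_0+t\Phi_1$. Suppose that for some $C<\infty$,
\[
\norm{u-v}\le C\norm{\Phi_tu-\Phi_tv}\quad\text{for all $u,v$ and all $t\in[0,1]$.}
\]
If $\Phi_0$ is onto, then $\Phi_1$ is a bijection whose inverse is $C$-Lipschitz.
\end{thm}

\begin{proof}
Let $m$ be a Lipschitz constant of $\Phi_1-\Phi_0$. If $\Phi_t$ is onto, it has a $C$-Lipschitz inverse, and the equation $\Phi_{t'}v=y$ is equivalent to
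\[
v=\Phi_t^{-1}\bigl(y-(t'-t)(\Phi_1v-\Phi_0v)\bigr).
\]
The right side is a contraction in $v$ when $Cm\abs{t'-t}<1$, so $\Phi_{t'}$ is onto. Finitely many such steps lead from $0$ to $1$.
\end{proof}

Let $\sW$ be a closed subspace of $\ell^\infty(\sS)$, and let $D:\sW\to\ell^\infty(\sS)$ satisfy $\norm{Dh}\le L\norm{h}$ for some $L<\infty$. We say that $T:\sW\to\sW$ is \emph{dominated} by $D$ if
\[
Tu-Tv\le D(u-v)\quad\text{for all }u,v\in\sW.
\]

\begin{prop}\label{prop:dominated}
Suppose that for some $C<\infty$ and all $h,f\in\sW$,
\begin{equation}
-D(-h)\le f\le Dh\implies\norm{h}\le C\norm{h-f}. \label{eq:estimate}
\end{equation}
If $I-U$ is onto for one dominated map $U$, then for every dominated map $T$, the map $I-T$ is a bijection of $\sW$ whose inverse is $C$-Lipschitz.
\end{prop}

\begin{proof}
For $t\in[0,1]$, the map $U_t=(1-t)U+tT$ is dominated. Hence $h=u-v$ and $f=U_tu-U_tv$ satisfy $-D(-h)\le f\le Dh$. This shows that $U_t$ is $L$-Lipschitz and, by \eqref{eq:estimate}, that $\Phi_t=I-U_t$ satisfies the hypothesis of Theorem \ref{thm:continuity}.
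\end{proof}

\section{Unbounded Markov dynamic programming}

\subsection{Additive dynamic program}

An \emph{additive dynamic program with discrete shocks} consists of
\begin{itemize}
\item a nonempty set $\sS$ of states,
\item a nonempty set $\Gamma(s)$ of feasible actions for each $s\in\sS$,
\item a weight function $\kappa:\sS\to(0,\infty)$, and
\item numbers $k(s,a,s')\ge0$, interpreted as the transition probability times the discount factor, such that
\begin{equation}
L:=\sup_{s\in\sS}\sup_{a\in\Gamma(s)}\sum_{s'\in\sS}k(s,a,s')\frac{\kappa(s')}{\kappa(s)}<\infty. \label{eq:L}
\end{equation}
\end{itemize}
The sets $\sS$ and $\Gamma(s)$ may be uncountable and carry no topology. The model of \cite{Toda} is the case $s=(x,z)$ in which $k(s,a,\cdot)$ puts mass $P(z,z')\beta(z,z')$ on $(g(x,z,z',a),z')$ for each $z'$. There $L$ is at most the largest row sum of $B$.

Let $\sV$ be the Banach space of functions $v:\sS\to\R$ with $\norm{v}_\kappa<\infty$. Let $\cR$ be the space of real reward functions $r$ with $\norm{r}_\kappa:=\sup_{s}\sup_{a\in\Gamma(s)}\abs{r(s,a)}/\kappa(s)<\infty$. Write $k_{s,a}v=\sum_{s'}k(s,a,s')v(s')$, and define the \emph{Bellman operator} and the \emph{discount operator} by
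\[
(T_rv)(s)=\sup_{a\in\Gamma(s)}\{r(s,a)+k_{s,a}v\},\qquad (Dv)(s)=\sup_{a\in\Gamma(s)}k_{s,a}v.
\]
Condition \eqref{eq:L} says exactly that these operators map $\sV$ into itself. The operator $D$ is monotone and sublinear, and $T_ru-T_rv\le D(u-v)$.

The program is \emph{well posed} if $T_r$ has a unique fixed point $v_r\in\sV$ for every $r\in\cR$ and the map $r\mapsto v_r$ is continuous from $\cR$ to $\sV$.

A \emph{policy} is a map $\sigma$ with $\sigma(s)\in\Gamma(s)$ for all $s$. Its operator is $(K_\sigma v)(s)=k_{s,\sigma(s)}v$. Let
\[
\cK=\{K:\sV\to\sV\text{ linear}: Kh\le Dh\text{ for all }h\in\sV\}.
\]
This set contains the operators of all policies, their state-by-state mixtures, and pointwise limits of these. If every $\Gamma(s)$ is finite, it consists of the mixtures alone, because a linear functional dominated by the maximum of finitely many linear functionals is a convex combination of them.

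Every $K\in\cK$ satisfies $-D(-h)\le Kh\le Dh$. Thus $K$ is positive and $\abs{Kh}\le D\abs{h}$. Iterating gives $\abs{K^nh}\le\norm{h}_\kappa D^n\kappa$, so
\begin{equation}
\rho(K)\le\rho(D)\quad\text{for all }K\in\cK. \label{eq:radius}
\end{equation}

\subsection{Spectral approach}

We will need the following \emph{nondegeneracy} condition:
\begin{equation}
h\in\sV\ \text{ and }\ -D(-h)\le h\le Dh\implies h=0. \label{eq:N}
\end{equation}
It implies that $I-K$ is injective for every $K\in\cK$. It also implies that $I-T_r$ is injective for every $r$: if $u-T_ru=v-T_rv$, then $h=u-v=T_ru-T_rv$ satisfies the inequalities in \eqref{eq:N}.

Replacing $v$, $r$, and $k(s,a,s')$ by $v/\kappa$, $r/\kappa$, and $k(s,a,s')\kappa(s')/\kappa(s)$ preserves all norms and inequalities. In the proofs of this subsection we therefore take $\kappa=1$ and $\sV=\ell^\infty(\sS)$.

Put $M_\sigma=I-K_\sigma$. It is the adjoint of the operator $\mu\mapsto\mu M_\sigma$ on $\ell^1(\sS)$ given by
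\[
(\mu M_\sigma)(s')=\mu(s')-\sum_s\mu(s)k(s,\sigma(s),s').
\]
Note that $\mu M_\sigma$ depends on $\sigma$ only through its values on the support of $\mu$. By \ref{F:adjoint} and density, if $M_\sigma$ is invertible, then $\norm{M_\sigma^{-1}}$ is the least $C$ such that $\norm{\mu}_1\le C\norm{\mu M_\sigma}_1$ for all finitely supported $\mu$.

The first lemma is a uniform boundedness principle for policies.

\begin{lem}\label{lem:freeze}
Suppose that $M_\sigma$ is invertible for every policy $\sigma$. Then for every policy $\sigma_0$ there is a finite set $F\subset\sS$ such that
\[
\sup\{\norm{M_\sigma^{-1}}:\sigma=\sigma_0\text{ on }F\}<\infty.
\]
\end{lem}

\begin{proof}
Suppose not. Starting from $F_0=\emptyset$, choose inductively policies $\sigma_n$ and finitely supported $\mu_n$, for $n\ge1$, such that
\[
\sigma_n=\sigma_0\text{ on }F_{n-1},\qquad\norm{\mu_n}_1=1,\qquad\norm{\mu_nM_{\sigma_n}}_1<1/n,
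\]
and put $F_n=F_{n-1}\cup\operatorname{supp}\mu_n$. The set $\bigcup_nF_n$ is countable. Along a subsequence, to which we restrict $n$ from now on, $\mu_n$ therefore converges pointwise to some $\mu\in\ell^1(\sS)$ supported in $\bigcup_nF_n$. We have
\[
\norm{\mu M_{\sigma_n}-\mu M_{\sigma_0}}_1\le2L\sum_{s\notin F_{n-1}}\abs{\mu(s)}\to0.
\]
Hence $\nu_n=\mu_n-\mu$ tends to zero pointwise, and $\nu_nM_{\sigma_n}\to-\mu M_{\sigma_0}$ in norm.

Next choose indices $n_1<n_2<\cdots$ and pairwise disjoint finite sets $A_j$ as follows. Given $A_1,\dots,A_{j-1}$, take $n_j$ so large that $\abs{\nu_{n_j}}$ has mass less than $1/j$ on their union. Then take a finite set $A_j$ outside this union that carries all but at most $1/j$ of the remaining mass. Let $\xi_j$ equal $\nu_{n_j}$ on $A_j$ and zero elsewhere, so that $\norm{\nu_{n_j}-\xi_j}_1\le2/j$.

Let $\tau$ be the policy that equals $\sigma_{n_j}$ on $A_j$ for each $j$, and $\sigma_0$ elsewhere. Then
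\[
\xi_jM_\tau=\xi_jM_{\sigma_{n_j}}\to-\mu M_{\sigma_0}\quad\text{in norm.}
\]
Since $M_\tau$ is invertible, $\xi_j$ converges in norm. Its limit is zero because the supports are disjoint. It follows that $\mu M_{\sigma_0}=0$. It also follows that $\nu_{n_j}\to0$ in norm, so $\norm{\mu}_1=1$. This contradicts the invertibility of $M_{\sigma_0}$.
\end{proof}

The second lemma turns a bound for policies into the estimate needed in Proposition \ref{prop:dominated}.

\begin{lem}\label{lem:mix}
Suppose that \eqref{eq:N} holds and that every $M_\sigma$ is invertible with $\norm{M_\sigma^{-1}}\le C<\infty$. Then \eqref{eq:estimate} holds on $\sV$ with the same $C$.
\end{lem}

\begin{proof}
A \emph{mixture} $\pi=(\sigma,\sigma',p)$ consists of two policies and a function $p:\sS\to[0,1]$. Set
\[
(K_\pi v)(s)=(1-p(s))(K_\sigma v)(s)+p(s)(K_{\sigma'}v)(s),\qquad M_\pi=I-K_\pi.
\]
As for policies, $M_\pi$ is the adjoint of an operator $\mu\mapsto\mu M_\pi$ on $\ell^1(\sS)$. We claim that every $M_\pi$ is invertible with $\norm{M_\pi^{-1}}\le C$.

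First suppose that $0<p(s)<1$ at only finitely many states. Then $M_\pi$ is invertible by \eqref{eq:N} and \ref{F:Fredholm}. We prove the bound by induction on the number of such states. If there are none, it is the hypothesis. Otherwise let $s$ be one of them, and let $M_t$ be the operator obtained by resetting $p(s)$ to $t\in[0,1]$. Then $M_tv=M_0v+t\phi(v)e_s$, where $e_s$ is the indicator of $s$ and $\phi$ is a bounded linear functional. Put $u=M_0^{-1}e_s$ and $d=\phi(u)$. Since $M_tu=(1+td)e_s$ and each $M_t$ is injective, $1+td$ does not vanish on $[0,1]$ and hence is positive there. Direct substitution gives
\[
M_t^{-1}f=M_0^{-1}f-\frac{t}{1+td}\,\phi(M_0^{-1}f)\,u,
\]
and therefore
\[
M_t^{-1}=\frac{1-t}{1+td}M_0^{-1}+\frac{t(1+d)}{1+td}M_1^{-1}.
\]
The coefficients are nonnegative and sum to one. The induction hypothesis applies to $M_0$ and $M_1$, so $\norm{M_t^{-1}}\le C$.

Now let $\pi$ be arbitrary. If $\mu$ has finite support, then $\mu M_\pi$ is unchanged when $p$ is reset to zero outside that support. The previous case gives $\norm{\mu}_1\le C\norm{\mu M_\pi}_1$, and this extends by density to all $\mu\in\ell^1(\sS)$. The same inequality holds for the mixture $(\sigma,\sigma',tp)$, whose operator is $(1-t)M_\sigma+tM_\pi$. Theorem \ref{thm:continuity}, applied in $\ell^1(\sS)$, and \ref{F:adjoint} now prove the claim.

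Finally, let $-D(-h)\le f\le Dh$ and $\epsilon>0$. For each $s$, the number $f(s)$ lies between the infimum and the supremum of $k_{s,a}h$ over $a\in\Gamma(s)$. Hence some mixture satisfies $\norm{K_\pi h-f}\le\epsilon$, and
\[
\norm{h}\le C\norm{h-K_\pi h}\le C(\norm{h-f}+\epsilon).
\]
Letting $\epsilon\to0$ yields \eqref{eq:estimate}.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
For an additive dynamic program with discrete shocks satisfying \eqref{eq:L}, the following statements are equivalent.
\begin{enumerate}
\item\label{it:wp} The program is well posed.
\item\label{it:spec} $I-K$ is invertible on $\sV$ for every $K\in\cK$.
\item\label{it:pure} $I-K_\sigma$ maps $\sV$ onto $\sV$ for every policy $\sigma$, and \eqref{eq:N} holds.
\end{enumerate}
\end{thm}

\begin{proof}
\ref{it:wp}$\implies$\ref{it:pure}. Let $-D(-h)\le h\le Dh$, and consider the bounded reward $r(s,a)=\min\{0,h(s)-k_{s,a}h\}$. Then
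\[
T_r0=\min\{0,h+D(-h)\}=0,\qquad T_rh=\min\{Dh,h\}=h.
\]
Uniqueness gives $h=0$, which proves \eqref{eq:N}.

Fix a policy $\sigma$. For $f\in\sV$, define
\begin{equation}
r_f(s,a)=\begin{cases}f(s)&\text{if }a=\sigma(s),\\ f(s)-1&\text{otherwise.}\end{cases} \label{eq:rf}
\end{equation}
When $f=0$, the fixed point is $0$. By continuity, the fixed point $v$ for the reward $r_f$ satisfies $2L\norm{v}\le1$ whenever $\norm{f}$ is small. The supremum in the Bellman equation is then attained at $\sigma(s)$ for every $s$, so $(I-K_\sigma)v=f$. By linearity, $I-K_\sigma$ is onto.

\medskip
\ref{it:spec}$\implies$\ref{it:pure}. Only \eqref{eq:N} needs proof. Suppose that $h\ne0$ and $-D(-h)\le h\le Dh$. For each $s$, the linear functional $th\mapsto th(s)$ on the span of $h$ is dominated by the sublinear functional $v\mapsto(Dv)(s)$. By the Hahn--Banach theorem it has a dominated linear extension $v\mapsto(Kv)(s)$ to $\sV$. Since $\abs{(Kv)(s)}\le L\norm{v}$, these extensions define an operator $K\in\cK$ with $Kh=h$, contrary to \ref{it:spec}.

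\medskip
\ref{it:pure}$\implies$\ref{it:spec}. By \eqref{eq:N}, each $M_\sigma$ is injective and hence invertible. Fix $\sigma_0$ and take $F$ from Lemma \ref{lem:freeze}, enlarging it if necessary so that it is nonempty. Let $C_0$ be the corresponding supremum. Consider the frozen program in which only $\sigma_0(s)$ is feasible at each $s\in F$, and let $D'$ be its discount operator. Since $D'h\le Dh$ for all $h$, the frozen program also satisfies \eqref{eq:N}. Apply Lemma \ref{lem:mix} to it, and then Proposition \ref{prop:dominated} with $U=K_{\sigma_0}$. We obtain that
\begin{equation}
\begin{gathered}
\text{$I-T$ is a bijection with $C_0$-Lipschitz inverse}\\
\text{whenever $T:\sV\to\sV$ is dominated by $D'$.}
\end{gathered} \label{eq:frozen}
\end{equation}

Given $K\in\cK$, let $K'v$ equal $K_{\sigma_0}v$ on $F$ and $Kv$ off $F$. Then $K'$ is dominated by $D'$, so $I-K'$ is invertible. The operator $K-K'$ has finite rank and $I-K$ is injective by \eqref{eq:N}. Thus $I-K$ is invertible by \ref{F:Fredholm}.

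\medskip
\ref{it:pure}$\implies$\ref{it:wp}. Keep $\sigma_0$, $F$, and $C_0$ as above. Uniqueness holds because $I-T_r$ is injective. For existence, let $T'_rv$ equal $K_{\sigma_0}v$ on $F$ and $T_rv$ off $F$. This map is dominated by $D'$. Identify $\R^F$ with the functions that vanish off $F$, and for $y\in\R^F$ and $r\in\cR$ define
\[
u(y,r)=(I-T'_r)^{-1}y,\qquad\Psi(y,r)=(I-T_r)u(y,r).
\]
Since $\norm{T'_rv-T'_{r'}v}\le\norm{r-r'}$, statement \eqref{eq:frozen} gives
\[
\norm{u(y,r)-u(y',r')}\le C_0(\norm{y-y'}+\norm{r-r'}).
\]
Hence $\Psi$ is also Lipschitz. Off $F$, the maps $T_r$ and $T'_r$ agree and $y$ vanishes, so $\Psi$ takes values in $\R^F$. For each $r$, the map $\Psi(\cdot,r):\R^F\to\R^F$ is a composition of injections and so is injective.

The map $\Psi(\cdot,0)$ is positively homogeneous and vanishes only at $0$. By compactness of the unit sphere of $\R^F$, there is $c>0$ with $\norm{\Psi(y,0)}\ge c\norm{y}$. Consequently, for some constant $C_1$,
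\begin{equation}
\norm{\Psi(y,r)}\ge c\norm{y}-C_1\norm{r}. \label{eq:proper}
\end{equation}
The image of $\Psi(\cdot,r)$ is closed by \eqref{eq:proper} and open by \ref{F:domain}, so it is all of $\R^F$. Thus $\Psi(\cdot,r)$ has a unique zero $y_r$, and $v_r=u(y_r,r)$ is a fixed point of $T_r$.

If $r_n\to r$, then $y_{r_n}$ is bounded by \eqref{eq:proper}, and each of its cluster points is a zero of $\Psi(\cdot,r)$. Therefore $y_{r_n}\to y_r$ and $v_{r_n}\to v_r$.
\end{proof}

\begin{rem*}
Several of the devices above are borrowed. The extraction of disjoint supports in Lemma \ref{lem:freeze} is the classical gliding hump argument. A passage from invertibility to uniform invertibility, similar in spirit, was proved for limit operators by Lindner and Seidel \cite{LindnerSeidel}. Expressing inverses through the inverses at extreme points, as in Lemma \ref{lem:mix}, is familiar for interval matrices \cite{Rohn}. The last part of the proof is a Lyapunov--Schmidt reduction.
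\end{rem*}

\begin{cor}\label{cor:Lip}
Suppose that the program is well posed, and let $C=\sup_\sigma\norm{(I-K_\sigma)^{-1}}\le\infty$.
\begin{enumerate}
\item The map $r\mapsto v_r$ is Lipschitz if and only if $C<\infty$, and $C$ is then its least Lipschitz constant.
\item If every $\Gamma(s)$ is finite, then $C<\infty$.
\item If $C<\infty$, then $T_r$ has a unique fixed point in $\sV$ also for every reward $r$ with values in $[-\infty,\infty)$ such that $s\mapsto\sup_{a\in\Gamma(s)}r(s,a)$ belongs to $\sV$.
\end{enumerate}
\end{cor}

\begin{proof}
If $C<\infty$, Lemma \ref{lem:mix} and Proposition \ref{prop:dominated} apply to $D$ itself. For the rewards in (iii), $T_r$ is a self map of $\sV$ dominated by $D$, which proves (iii). For $r,r'\in\cR$, we get
\[
\norm{v_r-v_{r'}}\le C\norm{v_{r'}-T_rv_{r'}}\le C\norm{r-r'}.
\]
Conversely, the reward \eqref{eq:rf} has the fixed point $(I-K_\sigma)^{-1}f$ for small $f$, so any Lipschitz constant is at least $C$. This proves (i). If every $\Gamma(s)$ is finite, the set of policies is compact in the product of the discrete topologies. Lemma \ref{lem:freeze} says that $\sigma\mapsto\norm{M_\sigma^{-1}}$ is locally bounded in this topology, which proves (ii).
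\end{proof}

\subsection{Discussion}

In Toda's model, induction on \eqref{eq:B} gives $(D^n\kappa)(x,z)\le\kappa(x,z)(B^n\one)(z)$. Together with \eqref{eq:radius}, this yields
\[
\rho(K)\le\rho(D)\le\rho(B)\quad\text{for all }K\in\cK.
\]
Theorem \ref{thm:main} therefore contains the existence and uniqueness statement of \cite[Theorem 3]{Toda}, as well as existence and uniqueness under \eqref{eq:longrun} for discrete shocks. (The results of \cite{PSY} also cover continuous shocks, nonadditive preferences, and algorithms, which we do not treat.) The next proposition identifies which well posed programs satisfy \eqref{eq:longrun}. It uses the standard drift argument; compare \cite[Lemma 3.6]{PSY}.

\begin{prop}\label{prop:stable}
We have $\rho(D)<1$ if and only if the program is well posed and $\rho(K_\sigma)<1$ for at least one policy $\sigma$.
\end{prop}

\begin{proof}
The ``only if'' part follows from \eqref{eq:radius} and Theorem \ref{thm:main}. Conversely, let $v$ be the fixed point for the reward $r(s,a)=\kappa(s)$. Then $v=\kappa+Dv\ge\kappa+K_\sigma v$, so $v\ge\sum_nK_\sigma^n\kappa\ge\kappa$. Hence $Dv=v-\kappa\le\lambda v$ with $\lambda=1-1/\norm{v}_\kappa\in[0,1)$, and $D^n\kappa\le D^nv\le\lambda^nv$.
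\end{proof}

Thus the programs gained by Theorem \ref{thm:main} are those well posed programs in which every policy has spectral radius at least one. They arise naturally when the system returns quickly to some state.

\begin{prop}\label{prop:return}
Suppose that $\sum_{s'}k(s,a,s')=\beta$ for all $(s,a)$ and that $\inf\kappa>0$. Fix $o\in\sS$, and let $D^\circ$ be the discount operator obtained by setting every $k(s,a,o)$ to zero. If $\rho(D^\circ)<1$, then the program is well posed if and only if $\beta\ne1$.
\end{prop}

\begin{proof}
Every $K\in\cK$ satisfies $K\one=\beta\one$, so $\beta\ne1$ is necessary. Suppose that $\beta\ne1$, and put $K^\circ h=K(h-h(o)e_o)$, where $e_o$ is the indicator of $o$. Then $K^\circ$ is dominated by $D^\circ$, so it is positive and $\rho(K^\circ)<1$. By \ref{F:Fredholm}, it suffices to show that $I-K$ is injective. Let $Kh=h$ and $f=h-h(o)\one$. Since $f(o)=0$, we have $(I-K^\circ)f=(I-K)f=(\beta-1)h(o)\one$, so
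\[
f=(\beta-1)h(o)\sum_{n=0}^\infty(K^\circ)^n\one.
\]
The sum is at least $1$ everywhere. Evaluating at $o$ gives $h(o)=0$, and hence $h=f=0$.
\end{proof}

For instance, consider a controlled queue on $\{0,1,2,\dots\}$ that grows by one with probability at most $1/5$ under every action, and otherwise shrinks by one or stays empty. With $\kappa(s)=2^s$ we have $D\kappa\le0.8\beta\kappa$ away from $o=0$, so $\rho(D^\circ)\le0.8\beta$. The program is well posed for every $\beta<1.25$ other than $1$.

The operators in Theorem \ref{thm:main}\ref{it:spec} cannot be restricted to policies and their mixtures. With one state and the discount factor chosen from $(0,1)$, all of these have spectral radius below one, yet $v=1+\sup_{0<a<1}av$ has no solution. The next two examples, both with $\kappa=1$, show that continuity in the definition of well-posedness can be neither dropped nor strengthened to Lipschitz continuity. We write $\N=\{1,2,\dots\}$.

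\begin{exmp}
Let $\sS=\N\times\{1,2\}$, $\Gamma(s)=\{0,1\}$, and $\lambda_n=1-1/n$. For $\{i,j\}=\{1,2\}$, set
\[
k_{(n,i),a}h=(1+a\lambda_n)h(n,i)+h(n,j).
\]
The Bellman equation reads $v(n,j)=-\max_a\{r((n,i),a)+a\lambda_nv(n,i)\}$. For each $n$, this is the fixed point equation of a contraction on $\R^2$. Its solution satisfies $v\le\norm{r}$ (take $a=0$), and hence $v\ge-2\norm{r}$. So every bounded reward yields exactly one bounded solution. However, if $\sigma\equiv1$ and $h=e_{(n,1)}-e_{(n,2)}$, then $\norm{(I-K_\sigma)h}=1/n$. Thus $I-K_\sigma$ is not invertible, and by Theorem \ref{thm:main} the map $r\mapsto v_r$ is not continuous.
\end{exmp}

\begin{exmp}\label{ex:nonuniform}
Let $\sS$ be the set of integers. For $m\in\N$, state $m$ has the actions $a\in\{0,1\}$ and state $-m$ has a single action. State $0$ has the actions $n\in\N$. Set
\begin{gather*}
k_{m,a}h=ah(0),\qquad k_{-m}h=2h(-m)+h(m),\\
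k_{0,n}h=2h(0)+h(-n)+\sum_{m\ge1}2^{-m}h(m).
\end{gather*}
For $x\in[0,1]^\N$, put $d_n(x)=1-x_n+\sum_m2^{-m}x_m$. For each fixed $x$ we have $\inf_nd_n(x)>0$, whether or not $x=0$.

If $-D(-h)\le h\le Dh$, then $h(m)=-h(-m)=x_mh(0)$ for some such $x$, and $k_{0,n}h-h(0)=d_n(x)h(0)$. The inequalities at state $0$ force $h(0)=0$, so \eqref{eq:N} holds.

Let $\sigma$ choose $x_m\in\{0,1\}$ at each $m\in\N$ and $n$ at $0$. The equation $(I-K_\sigma)h=f$ has the bounded solution given by $h(m)=x_mh(0)+f(m)$, $h(-m)=-h(m)-f(-m)$, and
\[
d_n(x)h(0)=f(n)+f(-n)-f(0)-\sum_{m\ge1}2^{-m}f(m).
\]
By Theorem \ref{thm:main}, the program is well posed. But $d_n(x)=2^{-n}$ when $x$ is the indicator of $n$, so $\sup_\sigma\norm{(I-K_\sigma)^{-1}}=\infty$. By Corollary \ref{cor:Lip}, the solution is not Lipschitz in the reward.
\end{exmp}

\section{Application: optimal savings}

We now return to the savings problem of \cite[Section 4]{Toda}. The state is $(w,z)$, where $w\ge0$ is wealth and $z$ follows a Markov chain on a finite set $\sZ$ with transition matrix $P$. The discount factors $\beta(z,z')$, gross returns $R(z,z')$, and incomes $y(z')$ are nonnegative. With $Q(z,z')=P(z,z')\beta(z,z')$, the Bellman equation is
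\begin{equation}
v(w,z)=\sup_{0\le c\le w}\Bigl\{r(w,z,c)+\sum_{z'}Q(z,z')\,v\bigl(R(z,z')(w-c)+y(z'),z'\bigr)\Bigr\}. \label{eq:savings}
\end{equation}

Fix $\theta\in(0,1]$ and let $\kappa(w,z)=1+w^\theta$. Then \eqref{eq:L} holds because $w\mapsto w^\theta$ is subadditive. The space $\cR$ contains every utility function $u(c)$ bounded in absolute value by a multiple of $1+c^\theta$. For $\theta=1$, this includes all increasing concave functions $u:[0,\infty)\to\R$. Define the matrices
\[
Q_0(z,z')=\begin{cases}Q(z,z')&\text{if }R(z,z')>0,\\0&\text{otherwise,}\end{cases}\qquad Q_\theta(z,z')=Q(z,z')R(z,z')^\theta.
\]
We identify vectors in $\R^\sZ$ with the functions in $\sV$ that do not depend on wealth.

\begin{prop}\label{prop:savings}
The program \eqref{eq:savings} with weight $1+w^\theta$ is well posed if and only if
\begin{equation}
\rho(Q_0)<1,\qquad\rho(Q_\theta)<1,\qquad\det(I-Q)\ne0. \label{eq:three}
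\end{equation}
In that case, for every $r\in\cR$ and $v_0\in\sV$ there are vectors $\eta_n\in\R^\sZ$ such that $\norm{T_r^nv_0-v_r-\eta_n}_\kappa\to0$ geometrically.
\end{prop}

\begin{proof}
\emph{Sufficiency.} Write $D=D^\circ+J$ and $T_r=T_r^\circ+J$. Here $D^\circ$ and $T_r^\circ$ are defined with $Q_0$ in place of $Q$, and
\[
(Jh)(w,z)=\sum_{z':R(z,z')=0}Q(z,z')h(y(z'),z')
\]
is a linear operator with values in $\R^\sZ$. Choose $\lambda<1$ larger than $\rho(Q_0)$ and $\rho(Q_\theta)$, and put
\[
p=(I-Q_\theta/\lambda)^{-1}\one\ge\one,\qquad q=(I-Q_0/\lambda)^{-1}\one\ge\one.
\]
Then $Q_\theta p\le\lambda p$ and $Q_0q=\lambda(q-\one)$. For $\psi(w,z)=p(z)w^\theta+Aq(z)$, subadditivity gives
\[
(D^\circ\psi)(w,z)\le\lambda p(z)w^\theta+\sum_{z'}Q_0(z,z')p(z')y(z')^\theta+A\lambda(q(z)-1)\le\lambda\psi(w,z)
\]
if $A>0$ is large enough. Since $\psi/\kappa$ is bounded above and away from zero, $\rho(D^\circ)\le\lambda$.

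Let $K\in\cK$. Then $K^\circ=K-J$ is dominated by $D^\circ$, so $\rho(K^\circ)<1$. For $\eta\in\R^\sZ$ we have $D^\circ(\pm\eta)=\pm Q_0\eta$, so $K^\circ\eta=Q_0\eta$ and $K\eta=Q\eta$. If $Kh=h$, then $h=\sum_n(K^\circ)^nJh\in\R^\sZ$. Hence $h=Qh$, and $h=0$ by \eqref{eq:three}. Because $J$ has finite rank, $I-K$ is invertible by \ref{F:Fredholm}, and Theorem \ref{thm:main} applies.

\medskip
\emph{Convergence.} Let $\delta_0=v_0-v_r$ and $\eta_0=0$, and define
\[
\delta_{n+1}=T_r^\circ(v_r+\delta_n)-T_r^\circ v_r,\qquad\eta_{n+1}=Q\eta_n+J\delta_n.
\]
Since $T_r(v+\eta)=T_rv+Q\eta$ for $\eta\in\R^\sZ$, induction gives $T_r^nv_0=v_r+\eta_n+\delta_n$. Moreover $\abs{\delta_{n+1}}\le D^\circ\abs{\delta_n}$, so $\norm{\delta_n}_\kappa=O(\lambda^n)$.

\medskip
\emph{Necessity.} Suppose that the program is well posed, so that every $I-K_\sigma$ is invertible. Since $K_\sigma\eta=Q\eta$ on $\R^\sZ$, we have $\det(I-Q)\ne0$. For the other two conditions, we construct a single policy that saves almost everything for $n$ periods from suitable initial states, for every $n$.

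Enumerate the pairs $(n,z)\in\N\times\sZ$, and for each pair in turn build a finite tree of states. Call a wealth level \emph{new} if it differs from every $y(z')$ and from the finitely many levels used so far. The root is $(w_0,z)$ with a new $w_0\in[1,2]$. At a node $(w_t,z_t)$ of depth $t<n$, choose savings $x\in[nw_t/(n+1),w_t]$ such that $R(z_t,z')x+y(z')$ is new for every $z'$ with $R(z_t,z')>0$. This is possible because $w_t>0$ and only finitely many $x$ are excluded. The resulting states, one for each such $z'$, are the children of the node. All nodes of all trees are then distinct.

Let $\sigma$ save the chosen amounts at these nodes and consume all wealth at every other state. Under $\sigma$, each transition leads either from a node to one of its children or to a state $(y(z'),z')$. From a state of the latter kind, no tree is ever entered.

Fix $(n,z)$, and let $f$ equal $\kappa$ on the corresponding tree and zero elsewhere. Then $\norm{f}_\kappa=1$ and $K_\sigma^{n+1}f=0$, so $(I-K_\sigma)^{-1}f=\sum_{t=0}^nK_\sigma^tf$. Since $(n/(n+1))^n\ge e^{-1}$, the node reached through $z=z_0,z_1,\dots,z_t$ has
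\[
w_t^\theta\ge e^{-1}\prod_{j<t}R(z_j,z_{j+1})^\theta.
\]
Evaluating at the root, where $\kappa\le3$, we obtain
\[
\sum_{t=0}^n\bigl[(Q_0^t\one)(z)+e^{-1}(Q_\theta^t\one)(z)\bigr]\le3\norm{(I-K_\sigma)^{-1}}.
\]
The right side does not depend on $n$ or $z$. Hence $Q_0^t\to0$ and $Q_\theta^t\to0$, and both spectral radii are less than one.
\end{proof}

\begin{rem*}
Adding a function of $z$ to the continuation value does not affect the payoff difference between two consumption levels. Proposition \ref{prop:savings} thus shows that, under \eqref{eq:three}, these differences in the $n$-period problem converge to those computed from $v_r$, even when the $n$-period values diverge. The idea that relative values can converge faster than values goes back to Morton and Wecker \cite{MortonWecker}; see also \cite{Bray}.
\end{rem*}

\begin{rem*}
For $\theta=1$, the condition in \cite[Proposition 4]{Toda} is that the matrix with entries $Q(z,z')\max\{1,R(z,z')\}$ have spectral radius below one. Ma, Stachurski, and Toda \cite{MST} solve the Euler equation under $\rho(Q)<1$ and $\rho(Q_1)<1$. Each of these hypotheses implies \eqref{eq:three}. The necessity of \eqref{eq:three} refers to well-posedness over all rewards in $\cR$, and is not asserted for each particular utility function.
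\end{rem*}

\begin{rem*}
Let $\beta$ be constant and $\theta=1$, and let returns be independent over time, equal to $1.05$ with probability $0.9$ and to $0$ otherwise. The condition of \cite[Proposition 4]{Toda} is $1.045\beta<1$. In contrast, $\rho(Q_0)=0.9\beta$, $\rho(Q_1)=0.945\beta$, and $\det(I-Q)=1-\beta$. The program is therefore well posed exactly when $\beta<1/0.945$ and $\beta\ne1$. The policy of consuming everything has spectral radius $\beta$, so by Proposition \ref{prop:stable} and \eqref{eq:radius}, condition \eqref{eq:longrun} holds exactly when $\beta<1$. For $\beta>1$, no other weight can restore \eqref{eq:longrun}: this policy stays in the finite set of states $(y(z),z)$, so on that set $D^n\kappa$ is at least a positive multiple of $\beta^n$.
\end{rem*}

\end{document}
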